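# The domain frontier of top trading cycles under truncation-invariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Jiao, Zhang and Zhang characterize the top trading cycles (TTC) rule with truncation-invariance in place of strategy-proofness. This paper asks how far their results extend to a restricted common domain of strict preferences. Suppose each of the $n$ objects can be ranked first. The classical characterization by strategy-proofness then needs only $n(n-1)$ preferences. We give three lower bounds for such domains, with individual rationality imposed throughout. First, truncation-invariance with Pareto efficiency or pair-efficiency needs all $n!$ preferences. Second, rank monotonicity with Pareto efficiency or endowments-swapping-proofness needs $n2^{n-2}$ preferences, and this number is attained. Third, truncation-invariance with endowments-swapping-proofness needs $2n3^{n-3}$ preferences, and this is tight up to a factor $O(n^3)$. Each bound comes from a necessary condition on the domain. The first two conditions are also sufficient. The third is sufficient when any four objects can be ranked on top in any order.

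## 1 Introduction

In the housing market of Shapley and Scarf (1974), each of $n$ agents owns one object and ranks all objects strictly. Ma (1994) showed that TTC is the only individually rational, Pareto efficient and strategy-proof rule. Pareto efficiency can be replaced by endowments-swapping-proofness (Fujinaka and Wakayama, 2018) or by pair-efficiency (Ekici, 2024). Chen and Zhao (2021) replaced strategy-proofness by rank monotonicity in the first two results. Chen, Jiao, Zhang and Zhang (2021), henceforth CJZZ, showed that the weaker axiom of truncation-invariance suffices in all three.

These theorems assume that every strict preference can be reported. We ask how much of that assumption the results of CJZZ need. Strategy-proofness compares any two reports of an agent. Truncation-invariance compares only reports whose lists above her assignment begin alike, so it can lose its force when a few reports are missing.

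The closest work is Goel and Tamura (2026). They prove that the theorems of Ma and Ekici hold on a domain exactly when it satisfies the *top-two condition*: within any set of objects, two objects that can each come first can also come first and second, in either order. Particular domains are studied by Bade (2019), Fujinaka and Wakayama (2024), and Ekici and Yenmez (2026). Altuntaş, Phan and Tamura (2023) and Coreno and Feng (2026) weaken strategy-proofness in other ways, but allow every ranking of the objects. We know of no earlier domain characterization for truncation-invariance or rank monotonicity.

Call a domain *minimally rich* if every object can be ranked first. The paper makes three contributions.

First, we identify all domains on which the two efficiency-based characterizations of CJZZ hold (Theorem 1). The only minimally rich one is the unrestricted domain. The counterexample adapts a rule of Goel and Tamura.

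Second, we identify the minimally rich domains on which the characterizations of Chen and Zhao hold (Theorem 2). However an agent has begun her list, she must still be able to declare any *one* unlisted object unacceptable.

Third, we treat the characterization of CJZZ by endowments-swapping-proofness (Theorem 3). On a minimally rich domain it requires that any *two* unlisted objects can be declared unacceptable. This is also sufficient when the first four ranks are unrestricted. Sufficiency is the main technical result. The usual proofs move an agent's endowment directly below her TTC assignment, and on these domains that report need not exist.

**Table 1.** Size of the smallest minimally rich domain on which individual rationality and two further axioms characterize TTC ($n\ge6$).

| Incentive axiom | Other axiom | Smallest size | Source |
|---|---|---|---|
| SP | PE or PaE | $n(n-1)$ | follows from Goel and Tamura (2026) |
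| RM | PE or ESP | $n2^{n-2}$ | Corollary 2 |
| TI | ESP | between $2n3^{n-3}$ and $2n^43^{n-6}$ | Corollary 3 |
| TI | PE or PaE | $n!$ | Corollary 1 |

Section 2 gives the model and the abbreviations. Section 3 introduces the domain conditions, and Section 4 proves the theorems. Sections 5 and 6 discuss consequences and what remains open.

## 2 Preliminaries

### 2.1 Model

Let $N$ be a set of $n\ge3$ agents, $H$ a set of $n$ objects, and $\mathcal P$ the set of strict preferences over $H$, written as lists from best to worst. A **domain** is a nonempty set $\mathcal D\subseteq\mathcal P$. An **economy** $(P,\omega)$ consists of a profile $P\in\mathcal D^N$ and an endowment bijection $\omega:N\to H$. A **rule** $\varphi$ assigns to each economy an allocation, that is, a bijection $N\to H$. An object is **acceptable** to $i$ if she ranks it weakly above $\omega_i$. We write $\omega_K$ for the set of endowments of a group $K$.

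For a preference $Q$, let $\operatorname{top}(Q,S)$ be its best object in $S\subseteq H$, and let $Q[h]$ be the ordered list of objects above $h$. Put $T(S)=\{\operatorname{top}(Q,S):Q\in\mathcal D\}$. A **prefix** is a nonempty initial segment of a member of $\mathcal D$.

Following Chen (2017) and CJZZ, $Q'$ is a **truncation** of $Q$ at $h$ if $Q'[h]$ is an initial segment of $Q[h]$. The segment may be empty or all of $Q[h]$.

### 2.2 Axioms

All preferences in the following definitions belong to $\mathcal D$.

- **Individual rationality (IR):** every agent receives an acceptable object.
- **Pareto efficiency (PE):** no other allocation makes every agent weakly better off.
- **Pair-efficiency (PaE):** no two agents each prefer the other's assignment.
- **Endowments-swapping-proofness (ESP):** no two agents both gain strictly by swapping endowments before the rule is applied.
- **Strategy-proofness (SP):** no agent gains by misreporting.
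- **Truncation-invariance (TI):** an agent who switches to a truncation of her preference at her assignment keeps that assignment.
- **Rank monotonicity (RM):** if every agent switches to a truncation at her assignment, all are weakly better off under their new preferences.

RM implies TI on every domain, by the argument of CJZZ's Proposition 1. Suppose one agent's truncation changed her assignment from $h$ to $h'$. By RM, $h'$ is above $h$ in her new list, so both lists agree down to $h'$. Switching back is then a truncation at $h'$ that harms her.

We use three elementary consequences of the axioms, often without comment.

- **(T1)** Under TI, an agent who receives $h$ still receives it after switching to any preference with $h$ first.
- **(T2)** Under TI, if an agent misses $h$ with $Q$, and $Q$ is a truncation of $Q'$ at $h$, then she misses $h$ with $Q'$.
- **(B)** Under IR and ESP, no two agents each prefer the other's endowment to their own assignment.

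An allocation is Pareto efficient if the agents can be ordered so that each receives her favorite among the objects not given to her predecessors. We call this a **picking order**.

### 2.3 The top trading cycles rule

Draw an arrow from each remaining object to its owner's favorite remaining object. Choose a cycle, give each owner on it her favorite, remove these agents and objects, and repeat. A cycle of length one is a **loop**. The outcome $\tau(P,\omega)$ does not depend on the order of removal.

The rule $\tau$ satisfies IR and PE, as well as SP (Roth, 1982) and ESP (Fujinaka and Wakayama, 2018). Truncating preferences at the TTC assignments leaves the allocation unchanged, because the same cycles can be removed in the same order. So $\tau$ satisfies RM and TI.

If at some stage the arrows lead from $h$ to $\omega_i$, then $h$ cannot leave before $i$. Hence $i$ receives an object at least as good as $h$.

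## 3 New conditions on domains

A domain is **$m$-rich** if every nonempty list of at most $m$ distinct objects is a prefix. Thus 1-rich means minimally rich.

A domain is **anchored** if the following holds whenever $Q\in\mathcal D$, $x=\operatorname{top}(Q,S)$ and $y\in T(S)\setminus\{x\}$: some $Q'\in\mathcal D$ ranks $x$ first and $y$ second within $S$, and $Q$ is a truncation of $Q'$ at $x$. Without the last clause, this is the top-two condition.

A domain is **$k$-open** if the following holds for every prefix $\pi$, every object $y$ outside $\pi$, and every set $Z$ of at most $k$ other objects outside $\pi$: some member of $\mathcal D$ begins with $\pi$ and ranks $y$ above all of $Z$.

**Proposition 1.**

*(i) Let $\mathcal D$ be anchored, $Q\in\mathcal D$ and $y_0=\operatorname{top}(Q,S)$. For any distinct $y_1,\dots,y_m\in T(S)\setminus\{y_0\}$, there is $Q'\in\mathcal D$ whose restriction to $S$ begins $y_0,\dots,y_m$, and of which $Q$ is a truncation at $y_0$. In particular, $|\mathcal D|\ge|T(S)|!$.*

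*(ii) If $\mathcal D$ is minimally rich and $k$-open, with $k<n$, then $|\mathcal D|\ge n\,k!\,(k+1)^{n-k-1}$.*

*Proof.* (i) Suppose we have a suitable preference for $y_0,\dots,y_j$. Apply the definition to it, with the set $S\setminus\{y_0,\dots,y_{j-1}\}$ and the objects $y_j,y_{j+1}$. The list above $y_j$ is only extended, so the new preference is suitable for $y_0,\dots,y_{j+1}$. Varying $Q$, we obtain every ordering of $T(S)$.

(ii) There are $n$ prefixes of length one. A prefix that omits $r$ objects has at least $\min\{r,k+1\}$ possible next entries. Otherwise, take $Z$ to be the set of possible next entries and $y$ another omitted object. Now multiply over $r=n-1,\dots,1$. ∎

**Example 1.** Number the objects. Let $\mathcal D_{m,k}$ consist of the lists whose first $m$ entries are arbitrary and whose every later entry is among the $k+1$ lowest-numbered objects not yet listed. This domain is $m$-rich. It is also $k$-open: continue $\pi$ with the lowest-numbered unlisted object outside $Z$ until $y$ appears. For $n\ge m+k$,

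$$|\mathcal D_{m,k}|=n(n-1)\cdots(n-m+1)\;k!\,(k+1)^{n-m-k}.$$

**Example 2.** Suppose that any prefix, completed in the order of any member of $\mathcal D$, is again in $\mathcal D$. Then $\mathcal D$ is anchored: complete $(Q[x],x)$ using a preference whose top in $S$ is $y$. This covers the single-dipped domain and the set of linear extensions of any partial order.

## 4 New characterizations

The three sufficiency proofs share one reduction. Let $\varphi\ne\tau$ satisfy IR.

A *block* is a group of agents, with specified endowments and preferences, that the TTC algorithm can remove before everyone else. It is *secure* if $\varphi$ gives its members their TTC assignments at every economy containing it. The empty block is secure. Fix a largest secure block contained in some economy where $\varphi\neq\tau$, and consider only economies containing this block.

Let $S$ be the set of objects outside the block. Their owners receive objects in $S$. The **target** of such an agent is her favorite object in $S$. A **top cycle** is a group of these agents, with their endowments and preferences, in which each targets the next one's endowment. A member who misses her target under $\varphi$ is a **loser**. If two members swap endowments, the top cycle splits into two, one containing each of them.

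**Lemma 1.**

*(i) If a top cycle has no loser at any economy containing it, then $\varphi=\tau$ at all those economies. In particular, $\varphi=\tau$ whenever some agent targets her own endowment.*

*(ii) Some top cycle has a loser at some economy.*

*(iii) Under ESP, a member of a top cycle who ranks her endowment second in $S$ is not a loser.*

*Proof.* (i) Adding the cycle to the block gives a larger secure block. A loop has no loser, by IR.

(ii) Apply (i) to any top cycle of an economy where $\varphi\ne\tau$.

(iii) We use the swap of Fujinaka and Wakayama (2018). Such a loser keeps her endowment, so her predecessor is also a loser. Swapping their endowments gives the predecessor a loop. By (i), both then receive their targets, contrary to ESP. ∎

### 4.1 Truncation-invariance and efficiency

**Theorem 1.** *For any domain $\mathcal D$, the following are equivalent:*

*(a) IR, PaE and TI characterize $\tau$;*

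*(b) IR, PE and TI characterize $\tau$;*

*(c) $\mathcal D$ is anchored.*

Sufficiency ends with the argument of Ekici and Sethuraman (2024), also used by CJZZ. For necessity we take the rule in Lemma 2 of Goel and Tamura (2026), which denies one agent an object $x$. We trigger it only on those of her reports that extend a given list above $x$. This may destroy SP, but it preserves TI.

*Proof.* Clearly (a) implies (b).

**(c) implies (a).** Suppose $\varphi\ne\tau$ satisfies the axioms. Take a top cycle $i_1,\dots,i_k$ with a loser, where $i_s$ targets $\omega_{i_{s+1}}$ cyclically. Here $k\ge2$, and all these endowments lie in $T(S)$.

While some loser does not rank her endowment second in $S$, use (c) to make her do so. She remains a loser by (T2). When this stops, every loser keeps her endowment, which makes her predecessor a loser. So all members are losers and rank their endowments second in $S$.

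By Proposition 1(i) and (T2), agent $i_k$ can switch to a preference that begins $\omega_{i_1},\dots,\omega_{i_k}$ within $S$ and remain a loser. She receives some $\omega_{i_s}$ with $s\ge2$. Then $i_{s-1}$ keeps her endowment, and these two agents violate PaE.

**(b) implies (c).** Suppose the condition fails at $Q,S,x,y$. Choose $Q^y\in\mathcal D$ with top $y$ in $S$, and let $F$ be the set of objects appearing in $Q[x]$ or $Q^y[y]$. The failure persists when $S$ is enlarged to $H\setminus F$, so assume $S=H\setminus F$. Put $O=S\setminus\{x,y\}$ and

$$E=\{Q'\in\mathcal D:\operatorname{top}(Q',S)=x,\ Q\text{ is a truncation of }Q'\text{ at }x\}.$$

No member of $E$ ranks $y$ second in $S$.

Fix $\omega$, and write $i_h$ for the owner of $h$. An economy with this endowment is *special* if:

1. the owners of the objects in $Q[x]$ report $Q$, while the other owners of $F$ and agent $i_x$ report $Q^y$;
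2. agent $i_y$ reports a member of $E$;
3. the arrows $h\to\operatorname{top}(P_{i_h},S\setminus\{y\})$, for $h\in O$, contain no cycle, so they all lead to $x$.

Special economies exist: let $i_y$ and all owners of $O$ report $Q$. Obtain $\hat P\in\mathcal P^N$ from $P$ by moving $x$ to the bottom for $i_y$, and $y$ to the bottom for the owners of $O$. Let $\varphi(P,\omega)=\tau(\hat P,\omega)$ at special economies, and let $\varphi=\tau$ elsewhere.

At a special economy, the owners of $F$ leave one by one as loops. Next comes the cycle $x\to y\to z\to\cdots\to x$, where $z\in O$ is the second choice of $i_y$ in $S$. So $\varphi$ satisfies IR. It differs from $\tau$, which gives $x$ to $i_y$. A picking order is: the owners of $F$, then $i_x$, the owners of $O$ on this cycle, $i_y$, and the rest in TTC order. Hence PE holds.

We check TI agent by agent. The owners of $F$ and agent $i_x$ always receive their TTC assignments.

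For $i_y$ we may assume conditions 1 and 3. Once $F$ leaves, all arrows lead to $y$. So she receives her second choice in $S$ with a report in $E$, and her first choice in $S$ otherwise. A truncation of a report in $E$ at her assignment either stays in $E$ with the same second choice, or makes that assignment first in $S$. A truncation of a report outside $E$ keeps the same top in $S$. It stays outside $E$, because truncation at $x$ is transitive.

For the owner of $h\in O$, we may assume conditions 1 and 2, and that the other arrows in condition 3 contain no cycle. If her own arrow closes a cycle, that cycle is executed under both $P$ and $\hat P$. So she receives her assignment in $\tau(\hat P,\omega)$ whatever she reports. Since $\tau$ is strategy-proof, this is her favorite object other than $y$ in a set independent of her report. TI follows. ∎

Proposition 1(i) now gives the first lower bound.

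**Corollary 1.** *If IR, TI and either PE or PaE characterize $\tau$ on $\mathcal D$, and $m$ objects can be ranked first, then $|\mathcal D|\ge m!$. If $\mathcal D$ is minimally rich, then $\mathcal D=\mathcal P$.*

### 4.2 Rank monotonicity

**Theorem 2.** *For a minimally rich domain $\mathcal D$, the following are equivalent:*

*(a) IR, PE and RM characterize $\tau$;*

*(b) IR, ESP and RM characterize $\tau$;*

*(c) IR, PE, ESP and RM characterize $\tau$;*

*(d) $\mathcal D$ is 1-open.*

The usual proofs let one agent reject many objects. Here we let many agents reject one object, which forces it back to its owner. The counterexamples in this proof and the next generalize a three-agent rule of Fujinaka and Wakayama (Example 6 in CJZZ).

*Proof.* Each of (a) and (b) implies (c).

**(d) implies (a) and (b).** Let $\varphi\ne\tau$ satisfy IR, RM, and PE or ESP. Take a shortest top cycle $C$ that has a loser at some economy, and fix the endowments of that economy. Call the other owners of objects in $S$ *outsiders*. Call a profile *bad* if the members of $C$ have their original targets and one of them is a loser.

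At a bad profile, some member of $C$ receives an outsider's endowment. Otherwise the members permute their endowments without all receiving their targets, which violates PE. There would also be two losers. Swapping their endowments would give two shorter top cycles, which have no losers, so ESP would be violated too.

Call an outsider *idle* if she ranks her endowment first. Choose a bad profile with as many idle outsiders as possible. Let $z$ be an outsider's endowment assigned to a member of $C$. Its owner is not idle.

First, let every non-idle outsider switch to a preference that ranks her current assignment first and her endowment weakly above $z$. Minimal richness and 1-openness allow this. By RM, all outsiders keep their assignments, so $z$ still goes to $C$.

Second, while $z$ goes to a member of $C$, let that member keep her list down to her target and rank her endowment above $z$. She remains a loser by (T2), and never receives $z$ again. We reach a bad profile at which $z$ does not go to $C$. By IR it goes to its owner.

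Finally, let all outsiders rank their current assignments first. They keep them by RM. So $C$ still receives an outsider's endowment, and the profile is bad. It has more idle outsiders, a contradiction.

**(c) implies (d).** Suppose $y,z$ lie outside a prefix $\pi$, and every member of $\mathcal D$ beginning with $\pi$ ranks $z$ above $y$. Let $x$ be the last entry of $\pi$, let $F$ be the set of its other entries, and put $S=H\setminus F$. List $S$ as

$$s_0=z,\quad s_1=x,\quad s_2,\ \dots,\ s_m=y.$$

Fix $\omega$, with owners $i_h$. An economy with this endowment is *special* if:

1. the owners of $F$ can be removed first, one at a time, as loops;
2. the favorite of $i_{s_j}$ in $S$ is $s_{j+1}$, for each $j<m$;
3. the report of $i_y$ begins with $\pi$.

Special economies exist by minimal richness. All have the same TTC allocation $\nu$, with loops on $F\cup\{z\}$ and the cycle $s_1,\dots,s_m$. Obtain $\mu$ from $\nu$ by giving $z$ to $i_y$ and $x$ to $i_z$. Let $\varphi=\mu$ at special economies, and $\varphi=\tau$ elsewhere. IR holds by the choice of $y$ and $z$. The owners of $F$ in order of removal, followed by $i_{s_0},\dots,i_{s_m}$, form a picking order.

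*Rank monotonicity.* Let $P'$ be a truncation of $P$ at $\varphi(P,\omega)$. We show that the allocation does not change.

If $P$ is special, conditions 1 and 2 persist. Either $i_y$ still begins with $\pi$, or her favorite in $S$ is now $z$, in which case TTC gives $\mu$.

If $P$ is not special, it suffices to show that $P'$ is not special. Suppose it is. Then $\tau(P,\omega)=\nu$. At $P$, agent $i_y$ ranks all of $F$ above $x$, and $i_z$ ranks $x$ above $z$. So TTC at $P$ removes the loops of $F$, then the long cycle, then $z$. This gives condition 1, and condition 2 for $j\ge1$. It also gives condition 3, since $P_{i_y}[x]$ lies within $F$ and extends $P'_{i_y}[x]$. Finally, $P_{i_z}$ begins with $P'_{i_z}[z]$, whose first object in $S$ is $x$. So $P$ is special, a contradiction.

*Endowments-swapping-proofness.* Let a swap lead from a special economy $e$ to $e'$, where $\varphi=\tau$. We show that the two agents neither both gain nor both lose. Agents keep their names from $e$. If neither is $i_y$ or $i_z$, both always receive TTC assignments, and $\tau$ satisfies ESP. If they are $i_{s_j}$ and $i_{s_l}$ with $j<l$, then $i_{s_j}$ receives $s_{j+1}$ at both economies.

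In the remaining cases, one of them is $i_f$ with $f\in F$. She does not gain, because the objects she prefers to $f$ still leave as loops. If her partner is $i_y$, that partner gains, by IR.

If her partner is $i_z$, consider the first cycle at $e'$ that contains one of $f,s_1,\dots,s_m$. At that stage, $s_j$ points to $s_{j+1}$ or into $F$ for $1\le j<m$, and $y$ points into $F$. Only the arrow from $f$ can leave $F$. So this cycle contains $f$. Hence $x$ is still present when $i_z$ leaves, and she does not lose. ∎

Proposition 1(ii) and the domain $\mathcal D_{1,1}$ give the exact threshold.

**Corollary 2.** *The smallest minimally rich domain on which IR, RM and either PE or ESP characterize $\tau$ has exactly $n2^{n-2}$ preferences.*

### 4.3 Truncation-invariance and endowments-swapping-proofness

**Theorem 3.**

*(i) If $\mathcal D$ is minimally rich and not 2-open, some rule other than $\tau$ satisfies IR, ESP, TI and PE.*

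*(ii) If $\mathcal D$ is 4-rich and 2-open, then IR, ESP and TI characterize $\tau$.*

The idea for (ii) is as follows. A loser on a top cycle must be compensated through a path of trades among agents outside the cycle. Her own list is hard to alter, but the agents on the path can be given short lists. This lets us make every such path end at the same agent. We then take a longest chain of first choices ending at that agent, and use the loser's two vetoes to lengthen it.

*Proof of (i).* Let $\pi,y,Z$ witness the failure. If $|Z|=1$, use the rule from Theorem 2. Otherwise define $x,F,S$ from $\pi$ as there, and list $S\setminus Z$ as $s_1=x,\dots,s_m=y$.

Fix an owner $i_h$ for each $h\notin Z$. The remaining two agents own $Z$, in either order. Such an economy is *special* if:

1. each $i_f$ with $f\in F$ ranks $f$ first, and each $i_{s_j}$ with $j<m$ ranks $s_{j+1}$ first;
2. both owners of $Z$ rank $x$ first;
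3. the report of $i_y$ begins with $\pi$.

At a special economy, give $i_y$ her favorite object in $Z$, and give $x$ to its owner. The other owner of $Z$ keeps her endowment. Everyone else receives her first choice, as under TTC. Use $\tau$ at all other economies.

This rule differs from $\tau$, and it satisfies IR by the choice of $Z$. A picking order lists the agents who receive first choices, then $i_y$, then the last agent.

For TI, only $i_y$ and the owners of $Z$ need checking, when all other agents meet their conditions. If $i_y$ begins with $\pi$, a truncation at her assignment either begins with $\pi$ and has the same favorite in $Z$, or makes that assignment first in $S$. If she does not begin with $\pi$, she receives her favorite in $S$. A truncation there has the same favorite and cannot begin with $\pi$.

An owner of $Z$ who ranks $x$ first receives $x$ or her endowment. A truncation there either keeps $x$ first or, in the latter case, puts her endowment first. So her assignment is unchanged. If she does not rank $x$ first, she receives an object in $Z$, and no truncation there puts $x$ first.

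For ESP, consider a swap at a special economy. We again show that the two agents neither both gain nor both lose.

- If the two owners of $Z$ swap, the new economy is special and $x$ passes from one to the other. After any other swap, TTC applies.
- If an owner of $Z$ swaps with $i_h$, then once the loops in $F$ leave, the arrows lead from $x$ to $h$. So she receives $x$ and does not lose. Agent $i_h$ does not gain: either she had her first choice, or $h=y$ and she now receives an object in $Z$.
- If $i_y$ swaps with another $i_h$, then $i_h$ does not gain. If $h\in S$, she keeps her first choice. If $h\in F$, then $i_y$ gains.
- Every other pair receives TTC assignments at both economies. ∎

*Proof of (ii).* Suppose $\varphi\ne\tau$ satisfies the axioms, and make the reduction preceding Lemma 1. For an agent $j$ and $m\le3$, let $\langle h_1,\dots,h_m\rangle$ denote a fixed member of $\mathcal D$ that begins $h_1,\dots,h_m,\omega_j$. An agent who reports some $\langle h\rangle$ is **short**.

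**Step 1: choosing the cycle.** Call an agent *plain* if her target is her first choice in $H$. A plain member of a top cycle is never a loser. Otherwise she would remain one after becoming short with the same target, contrary to Lemma 1(iii).

Among top cycles that have a loser at some economy, choose $C$ with the fewest non-plain members. Lemma 1(i) gives:

> $(*)$ We have $\varphi=\tau$ at every economy with a top cycle that is a loop or has fewer non-plain members than $C$.

A top cycle with as many non-plain members as $C$ has at most one loser. Indeed, swapping the endowments of two losers would split it into cycles covered by $(*)$, and both would gain.

Fix an economy where $C$ has a loser $i^*$, with target $x$. Keep the endowments fixed, except in the swaps mentioned below. Keep the preferences of the other members of $C$ fixed as well. Call the owners of $S$ outside $C$ **outsiders**.

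A **state** is a list of preferences for the outsiders. A **test** is a preference of $i^*$ in $\mathcal D$ that agrees with her original one down to $x$. By 2-openness, any two outsiders' endowments are made unacceptable by some test. We say that this test **vetoes** them.

A state is **live** if $i^*$ misses $x$. By TI, this does not depend on the test. In a live state, the other members of $C$ receive their targets. So at each test, $i^*$ receives the endowment of an outsider, who receives the endowment of another outsider, and so on, until an outsider receives $x$. This sequence of outsiders is the **path** at that test. A short agent on the path receives her target.

**Step 2: confining the paths.** A set $K$ of outsiders is **closed** if its members find only objects in $\omega_K\cup\{x\}$ acceptable, and following targets from any member leads to $x$. The agents met in this way, starting with that member, form her **chain**. Members of a closed set are plain.

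Choose a live state and a closed set $W$ with $|W|$ as large as possible. Call a state **good** if it is live and this set $W$ is closed.

In a good state, no outsider $j\notin W$ receives an object $h\in\omega_W\cup\{x\}$. Otherwise she could switch to $\langle h\rangle$ and keep $h$. She and $W$ would then take all of $\omega_W\cup\{x\}$, so the new state would be live, with $W\cup\{j\}$ closed. By counting, $i^*$ therefore receives an object in $\omega_W$, and every path lies in $W$.

Let $b(t)$ be the best object of $\omega_W$ under the test $t$. It does not depend on the state.

**Lemma 2.** *Consider a good state and a test $t$.*

*(i) Suppose $u\in W$ misses her target. Swap the endowments of $u$ and $i^*$, and remove the top cycle through $u$. If the TTC arrows then lead from $b(t)$ to $u$'s original endowment, then $i^*$ receives $b(t)$ before the swap.*

*(ii) The owner of $b(t)$ is on the path at $t$.*

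*Proof.* (i) After the swap, the top cycle through $u$ consists of her chain and $C\setminus\{i^*\}$. It has fewer non-plain members than $C$, so TTC applies. Agent $u$ gains, and $i^*$ receives at least $b(t)$. By ESP, $i^*$ received at least $b(t)$ before the swap. Her assignment was in $\omega_W$, so it was $b(t)$.

(ii) If someone on the owner's chain misses her target, part (i) applies. Otherwise that chain is a final segment of the path. ∎

Call a good state **normal** if every agent on every path is short. Any good state can be made normal without changing the preference of any short agent. To see this, take the last non-short agent on some path. If she receives $h$, let her switch to $\langle h\rangle$. She keeps $h$, and IR forces the short agents after her to take their targets in turn. So the state remains live, and $W$ remains closed. The number of short agents has increased, and we repeat.

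**Step 3: some normal state has a path with at least two agents.** Take a normal state, and suppose each path has just one agent. By Lemma 2(ii), at every test $t$ agent $i^*$ receives $b(t)$, and its owner reports $\langle x\rangle$. Since any two of these objects can be vetoed, there are three distinct such owners $u,v,w$, with tests $t_u,t_v,t_w$.

Make the following switches in order:

$$v:\langle x,\omega_u\rangle,\qquad u:\langle x,\omega_w,\omega_v\rangle,\qquad w:\langle x,\omega_u\rangle.$$

Just before her switch, each receives $x$ at her own test, by Lemma 2(ii). She keeps it by (T1). So the state stays good, and at the end $w$ receives $x$ at $t_w$.

At that test $u$ misses her target. Since $w$ ranks $\omega_u$ second, Lemma 2(i) shows that $i^*$ receives $\omega_w$. So $u$ and $v$ share their two endowments, and by (B) they trade.

Now let $v$ switch to $\langle\omega_u\rangle$. She keeps $\omega_u$ at $t_w$. One of $u,w$ receives $x$, since otherwise $w$ keeps her endowment and the pair $u,w$ violates (B). So the state is good. Make it normal. By Lemma 2(ii), $v$ is on the path at $t_v$, and $u$ follows her.

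**Step 4: in such a state, all paths end with the same agent.** Let some path end with $v,r$, so that $v$ reports $\langle\omega_r\rangle$ and $r$ reports $\langle x\rangle$. Suppose the path at a test $t$ ends with $w\ne r$. The chain of the owner of $b(t)$ then consists of short agents, ends with $w$, and avoids $v$ and $r$.

Let $r$ switch to $\langle x,\omega_w\rangle$. The state stays good by (T1). By Lemma 2(ii), $w$ still receives $x$ at $t$. Let her switch to $\langle x,\omega_v\rangle$. She keeps $x$, so the state is good and $r$ misses her target at $t$.

Apply Lemma 2(i) to $r$. The arrows lead from $b(t)$ to $\omega_w$, then to $\omega_v$, then to $\omega_r$. So $i^*$ receives $b(t)$, and $\omega_w$ goes to $i^*$ or to an agent on the chain. Hence $r$ keeps her endowment, and so does $v$.

If $r$ and $v$ swap endowments, $v$ has a loop and TTC applies. Once $C$ leaves, $r$ trades with $w$. Both $r$ and $v$ gain, contrary to ESP.

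**Step 5: a longest chain.** Call a pair, consisting of a good state and a closed set $K\subseteq W$, **admissible** if:

- $K$ contains $r$ and the owner of $b(t)$ for every test $t$;
- $r$ is the only member of $K$ who finds $x$ acceptable.

Step 4 supplies such a pair: let $K$ be the set of all agents on paths.

In an admissible pair, every path meets $K$ by Lemma 2(ii), and cannot leave it. So $r$ receives $x$ at every test. She may therefore switch to $\langle x,\omega_w\rangle$, for any other $w\in K$, and the pair stays admissible. When she reports this preference, we say that she **aims at** $w$.

Among all admissible pairs, choose a chain $v_0,v_1,\dots,v_\ell=r$ in $K$ with $\ell$ as large as possible. By Step 3, $\ell\ge1$. Call $v_1,\dots,v_\ell$ the **stem**, and put $p=\omega_{v_1}$. A **tip** is a member of $K$ with target $p$. From now on, we consider only pairs in which the stem has these preferences, apart from the aim of $r$.

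**Lemma 3.** *Suppose $r$ aims at an outsider $w$ whose first choice is $p$. At every test, whatever the remaining outsiders report, agents $v_1,\dots,v_{\ell-1}$ receive their targets, and $r$ receives $x$ or $\omega_w$.*

*Proof.* In this proof write $v_0$ for $w$. Suppose the claim fails for $v_j$. If $j<\ell$, make her short with the same target, which she still misses by (T2). Whether or not $j<\ell$, agent $v_j$ now keeps her endowment, so $v_{j-1}$ misses her target.

Swap their endowments. Then $v_{j-1}$ has a loop, and TTC applies. Once this loop and $C$ leave, the other agents among $v_0,\dots,v_\ell$ form a trading cycle. In it $r$ receives $w$'s original endowment, and the others receive their targets. Both swapping agents gain, contrary to ESP. ∎

In each switch below, the agent is off the stem and is either a tip or a recipient of an object in $\omega_K$. She thus belongs to $W$, by Step 2, and we add her to $K$ if necessary. Her new first choice is $p$ or the endowment of another tip, and all her acceptable objects lie in $\omega_K$. So $K$ and $W$ stay closed. **The new pair is therefore admissible as soon as $r$ receives $x$ at one test.**

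**Lemma 4.** *In an admissible pair where $r$ aims at a tip $w$, agent $w$ keeps her endowment at every test that vetoes it.*

*Proof.* Otherwise another outsider $j$ receives $\omega_w$. She is off the stem, by Lemma 3 and because $r$ receives $x$. Let $j$ switch to $\langle\omega_w\rangle$. She keeps $\omega_w$, so $r$ receives $x$ by Lemma 3. The new pair is admissible and contains the longer chain $j,w,v_1,\dots,v_\ell$. ∎

**Step 6: the contradiction.** Let $r$ aim at $v_0$, and use a test that vetoes $\omega_{v_0}$. By Lemma 4, $v_0$ misses $p$. After switching to $\langle p\rangle$ she still misses it. She thus keeps her endowment, and $r$ receives $x$ by Lemma 3. So some admissible pair has a short tip. Fix one with as many short tips as possible.

Take a short tip $w$. Let $r$ aim at her, and use a test that vetoes $p$ and $\omega_w$. By Lemmas 3 and 4, $p$ goes to an outsider $j\ne w$ off the stem. If $j$ switches to any preference with $p$ first, she keeps $p$. Then $w$ keeps her endowment, and $r$ receives $x$.

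This has two consequences. First, by maximality, $j$ is already a short tip. Second, $j$ can switch to $\langle p,\omega_u\rangle$, for any other tip $u$, without losing admissibility. Afterwards $r$ may change her aim freely. Repeating the argument with $j$ in place of $w$ gives a second short tip with this property.

Call these two tips $v$ and $w$. Let $r$ aim at $w$, and fix a test that vetoes $\omega_v$ and $\omega_w$. Consider the switches

$$v:\langle p,\omega_w\rangle,\qquad w:\langle p,\omega_v\rangle.$$

*If only $v$ switches,* then $w$ misses $p$, by Lemma 4.

*If only $w$ switches,* then $w$ keeps her endowment, by Lemma 4. We claim that $v$ misses $p$. Otherwise $\omega_v$ goes to an outsider $j\notin\{v,w\}$ off the stem. Let $j$ switch to $\langle\omega_v\rangle$. She keeps $\omega_v$, so $v$ receives $p$ and $w$ keeps her endowment. Then $r$ receives $x$ by Lemma 3. This gives an admissible pair with a longer chain, which is impossible.

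*If both switch,* then both miss $p$, by (T2) and the two preceding cases. By IR and (B), they trade endowments. So $r$ receives $x$ by Lemma 3, and the pair is admissible. But $w$ does not keep her endowment, contrary to Lemma 4. ∎

Proposition 1(ii) and the domain $\mathcal D_{4,2}$ now determine the exponential growth rate.

**Corollary 3.** *For $n\ge6$, the smallest minimally rich domain on which IR, ESP and TI characterize $\tau$ has at least $2n3^{n-3}$ and at most $2n(n-1)(n-2)(n-3)3^{n-6}$ preferences.*

## 5 Discussions

### 5.1 On deleting one preference

Let $n\ge4$ and $\mathcal D=\mathcal P\setminus\{Q\}$, for any $Q$. This domain is 2-rich, so it satisfies the top-two condition, and the theorems of Ma and Ekici hold on it.

It is not 1-open, because the first $n-2$ entries of $Q$ have only one completion. By Theorem 2, a single rule other than TTC satisfies IR, PE, ESP and RM, and hence PaE and TI. Deleting any one of the $n!$ preferences therefore breaks all three characterizations of CJZZ and both characterizations of Chen and Zhao.

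### 5.2 On weaker incentive axioms

Corollary 1 remains true if TI is replaced by any axiom implied by IR and TI. One example is invariance to reordering the objects below one's assignment.

Another is the truncation-proofness of Coreno and Feng (2026), which forbids gains from moving a lower tail of the other agents' objects to the bottom of the list. Under IR, an object gained in this way has the same list above it in both reports, so TI excludes the gain. Their housing market characterization, by IR, PE and this axiom, therefore extends to no proper minimally rich subdomain either.

### 5.3 On domains that are not minimally rich

On an anchored domain, a loser can move her endowment to second place in $S$ and remain a loser. By Lemma 1(iii), IR, ESP and TI then characterize TTC. Together with Theorem 1, this extends all three results of CJZZ to every anchored domain, including those of Example 2.

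## 6 Conclusions

The characterizations of CJZZ look parallel on the unrestricted domain, but they make very different demands on it. Among minimally rich domains, those based on efficiency need every preference. The one based on endowments-swapping-proofness survives on a domain of size $3^n$ up to polynomial factors, and the base 3 cannot be lowered. Strengthening truncation-invariance to rank monotonicity lowers the base to exactly 2.

We have not determined whether 4-richness can be weakened to minimal richness in Theorem 3(ii). If it can, the domain $\mathcal D_{1,2}$ would show that the lower bound $2n3^{n-3}$ is exact.
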